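# Stationarity and Contractibility Results for Generalized Nash Equilibrium Problems with Shared Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent methods for generalized Nash equilibrium problems rely on merit functions without nonoptimal stationary points. The usual guarantee is a $P_0$ condition, which can fail as soon as two constraints are shared. We study how far it can be weakened for linear constraints, allowing all locally Lipschitz merit functions that have compact level sets and retain every equilibrium.

First, we consider quadratic games with a nonsingular Jacobian whose KKT sets are bounded for all linear cost terms and right-hand sides. A sign condition weaker than $P_0$ is necessary and sufficient for each of three properties to hold for all such data: the sign-constrained Fischer–Burmeister function has no nonoptimal stationary point, some merit function has none, and the equilibrium set is contractible.

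Next, we consider feasible games with separable, strictly convex quadratic costs, bounds, and resource constraints with nonnegative coefficients. The three properties hold if at most one player has both two or more variables and three or more resource constraints. This threshold is sharp. Beyond it, the equilibrium set of a two-player game can have the homotopy type of any nonempty finite simplicial complex, and the existence of a merit function without nonoptimal stationary points is undecidable.

**Keywords** Generalized Nash equilibrium problem · Shared constraints · Nonoptimal stationary points · Contractibility · Undecidability

**Mathematics Subject Classification** 90C33 · 91A10 · 65K10

## 1 Introduction

We study generalized Nash equilibrium problems (GNEPs) in which the players share a system of linear constraints. Such games go back to Rosen [1] and model, for example, firms that draw on common resources. Their equilibria are typically nonisolated and form a set with kinks and boundary points [2]. Under monotonicity, a special equilibrium can be computed from a variational inequality. To reach the other ones as well, one can minimize a merit function that vanishes at all of them. It may be built from the Nikaido–Isoda function [3] or from the Karush–Kuhn–Tucker (KKT) conditions [4]. Since descent methods only find stationary points, one has to know when these are solutions.

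The closest earlier results are due to Dreves and Sagratella [5], who build on [4, 6]. They treat two reformulations of the KKT conditions, with sign constraints on the multipliers. For the Fischer–Burmeister reformulation, constrained stationary points are solutions if a reduced matrix is a $P_0$ matrix. For a smooth reformulation, their assumptions include positive semidefiniteness of this matrix. The recent merit function of Diao, Dai and Zhang [7] is also analyzed under a condition implying positive semidefiniteness.

For shared constraints, the $P_0$ property is verified in [5, Sect. 6] for a single constraint with scalar players, and for several constraints with a product structure. By [5, Remark 6.2], it can fail for two constraints in two variables. This leaves open whether the difficulty lies in the $P_0$ test, in the reformulations, or in the games themselves.

For games with separable quadratic costs and resource constraints, we locate the point at which the answer changes. If the players are scalar, or if there are at most two resources, both reformulations work on every feasible instance. With two players, two variables each and three resources, every merit function in the sense of Definition 2.2 below can fail. For larger games, no algorithm can tell whether a suitable merit function exists. These lower bounds concern reformulations that retain all equilibria. A single equilibrium of such a game can always be found by convex quadratic programming.

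Our arguments use the topology of the equilibrium set, and several of their ideas have precedents. Bounded solution sets of $P_0$ linear complementarity problems are connected [8], and efficient sets of convex sets are contractible under suitable assumptions [9]. The topology of equilibrium sets has been used to exclude convergent learning dynamics and Lyapunov functions [10, 11], and global attractors have been characterized through cellularity [12]. Lemmas 4.1 and 4.2 are versions of these last two principles for merit functions. Universality theorems for equilibria of finite games are given in [13, 14]. As in [14], we represent a complex by faces of a cube. Our games, however, have two players with fixed, strictly convex costs, and all information is carried by constraints with positive coefficients. To our knowledge, the sign condition, the threshold and the results of Sect. 6 are new.

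We proceed as follows. Section 2 defines the problem and lists the facts and assumptions under discussion.

In Sect. 3, we give a *stationarity result*: Theorem 3.1 replaces the $P_0$ property by a sign condition, which is strictly weaker by Proposition 3.1 and Example 3.1.

Section 4 contains *contractibility results* for quadratic games with a nonsingular Jacobian and bounded KKT sets: Proposition 4.1 characterizes the games that admit a merit function without nonoptimal stationary points, and Theorem 4.1 shows that the sign condition is necessary if this is required for all data.

In Sect. 5, we treat *GNEPs with resource and box constraints*: Theorem 5.1 gives the threshold, Example 5.1 shows that it is sharp, and Proposition 5.1 gives exponentially many nonoptimal local minimizers beyond it.

Section 6 is devoted to *two-player GNEPs*: Theorem 6.1 proves universality, Theorem 6.2 proves undecidability, and Corollary 6.1 draws a consequence for computable reformulations. Conclusions follow in Sect. 7.

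## 2 Problem Definition, Assumptions and Motivation

Each player $\nu=1,\dots,N$ controls a block $x^\nu\in\mathbb R^{n_\nu}$ of $x\in\mathbb R^n$ and solves
$$\min_{x^\nu}\ f_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad Ax\le b .$$
We assume that $f_\nu$ is convex in $x^\nu$ and that $F:=(\nabla_{x^\nu}f_\nu)_{\nu=1}^N$ is continuously differentiable, with Jacobian $JF$. The matrix $A\in\mathbb R^{k\times n}$ has nonzero rows $a_j^\top$, which include any private constraints.

Let $N_j$ be the set of players with a nonzero coefficient in row $j$. There is one multiplier $\lambda_{j\nu}$ for each of the $m:=\sum_j|N_j|$ pairs with $\nu\in N_j$. The column $g_{j\nu}$ of $G\in\mathbb R^{n\times m}$ agrees with $a_j$ in block $\nu$ and is zero elsewhere. The KKT conditions are
$$L(x,\lambda):=F(x)+G\lambda=0,\qquad 0\le\lambda_{j\nu}\ \perp\ b_j-a_j^\top x\ge0\quad\forall j,\ \nu\in N_j. \tag{1}$$
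Let $Z$ be their solution set. Since the constraints are linear, the equilibrium set $S$ is the projection of $Z$ to the $x$-space.

Let $\hat A$ and $\hat b$ arise from $A$ and $b$ by repeating row $j$ for each $\nu\in N_j$. With $\varphi(\alpha,\beta):=\sqrt{\alpha^2+\beta^2}-\alpha-\beta$ applied componentwise, the reformulations of [5] are
$$\Psi(x,\lambda):=\begin{pmatrix}L(x,\lambda)\\ \varphi(\lambda,\hat b-\hat Ax)\end{pmatrix},\qquad H(x,\lambda,w):=\begin{pmatrix}L(x,\lambda)\\ \hat Ax-\hat b+w\\ \lambda\circ w\end{pmatrix},$$
where $\circ$ is the componentwise product. If $JF(x)$ is nonsingular, we set
$$M(x):=A\,JF(x)^{-1}G\in\mathbb R^{k\times m},\qquad \hat M(x):=\hat A\,JF(x)^{-1}G\in\mathbb R^{m\times m}.$$
The reduced matrix of [5] is $\hat M$. For $v\in\mathbb R^m$, we write $\bar v_j:=\max_{\nu\in N_j}v_{j\nu}$.

**Definition 2.1** A vector $\eta\in\mathbb R^k\setminus\{0\}$ is *reversed* by $M$ if $v:=M^\top\eta$ satisfies $\eta_j\bar v_j<0$ for all $j$ with $\eta_j\ne0$. We call $M$ a *max-$P_0$ matrix* if it reverses no vector.

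If no constraint is shared, this is the usual $P_0$ property.

**Definition 2.2** A *merit function* consists of a nonempty closed convex set $\Omega\subseteq\mathbb R^d$ and a function $\theta$, locally Lipschitz near $\Omega$, with the following properties:

- $\theta\ge0$ on $\Omega$, and all level sets $\{z\in\Omega:\theta(z)\le t\}$ are compact;
- the zero set $\{z\in\Omega:\theta(z)=0\}$ is homeomorphic to $S$ or to $Z$.

A point $z\in\Omega$ is *stationary* if $\theta^\circ(z;y-z)\ge0$ for all $y\in\Omega$, where $\theta^\circ$ is Clarke's directional derivative [15]. It is *nonoptimal* if $\theta(z)>0$.

For continuously differentiable $\theta$, this is ordinary constrained stationarity. A merit function may use auxiliary variables and may be designed for one particular game. We are interested in these facts:

- (FΨ) all constrained stationary points of $\frac12\|\Psi\|^2$ subject to $\lambda\ge0$ are zeros of $\Psi$;
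- (FH) all constrained stationary points of $\frac12\|H\|^2$ subject to $\lambda,w\ge0$ are zeros of $H$;
- (FM) some merit function has no nonoptimal stationary point;
- (FC) $S$ is contractible, and in particular nonempty.

The first two are the facts (F4) and (F5) of [5].

We call a row of $A$ a *bound* if it has exactly one nonzero entry. We call it a *resource constraint* if it is nonnegative and has at least two nonzero entries. Player $\nu$ is *large* if $n_\nu\ge2$ and $\nu\in N_j$ for at least three resource constraints $j$. Our assumptions are the following.

- (A1) For all $x$, the matrix $JF(x)$ is nonsingular and $M(x)$ is a max-$P_0$ matrix.
- (A2) $F(x)=Qx+c$ with nonsingular $Q$, and for $(c,b)=0$ the system (1) has only the zero solution.
- (A3) For all $x$, the matrix $JF(x)$ is diagonal with positive diagonal entries. Every row of $A$ is a bound or a resource constraint.
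- (A4) At most one player is large.

The second part of (A2) means that $Z$ is bounded for all $(c,b)$; see Proposition 4.1. It excludes two-sided bounds, which are allowed under (A3).

Assumption (A2) holds whenever $Q$ is a positive diagonal matrix and $A\ge0$. Indeed, a solution for $(c,b)=0$ has $x=-Q^{-1}G\lambda\le0$. If $\lambda_{j\nu}>0$, then $a_j^\top x=0$, and hence $g_{j\nu}^\top x=0$. Thus $x^\top Qx=-\lambda^\top G^\top x=0$. This gives $x=0$ and $G\lambda=0$, so that $\lambda=0$.

A finite union of polytopes will be called *polytopal*. We use the following classical results.

- (T1) Every homeomorphic copy of a polytopal set in $\mathbb R^d$ is a retract of a neighborhood [16, Appendix]. A finite union of polytopes is homotopy equivalent to the nerve of these polytopes [17].
- (T2) A continuous surjection between polytopal sets whose fibers are polytopes is a homotopy equivalence (Smale [18], together with Whitehead's theorem).
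- (T3) A closed continuous surjection between metric spaces with compact contractible fibers induces an isomorphism in Čech cohomology (Vietoris–Begle [19, Sect. 6.9]).
- (T4) For $d\ge5$, a contractible open subset of $\mathbb R^d$ that is simply connected at infinity is diffeomorphic to $\mathbb R^d$ [20]. Every smooth embedding of a closed ball of $\mathbb R^d$ into $\mathbb R^d$ extends to a diffeomorphism of $\mathbb R^d$ [21].
- (T5) No algorithm decides whether a finite simplicial complex is contractible (Novikov; see [22, Sect. 10] and [23, Appendix]).

Table 1 collects the relations that we prove.

**Table 1** Relations between assumptions and facts

| Setting | Result |
|---|---|
| (A1) | (FΨ) |
| (A2) | (FM) ⇔ (FC) |
| (A2), facts required for all $(c,b)$ | (A1) ⇔ (FΨ) ⇔ (FM) ⇔ (FC) |
| (A3), (A4), feasibility | (FΨ), (FH); for affine $F$ also (FM), (FC) |
| (A2), (A3), two players | (FM) and (FC) are undecidable |

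## 3 Stationarity Results for GNEPs

The copies of a shared constraint have different multipliers, but the same slack. The $P_0$ test ignores this. The next proof follows the case analysis of [5, Theorem 3.1], but first adds up the copies.

**Theorem 3.1** *If (A1) holds, then (FΨ) is true.*

**Proof** The function $\psi:=\frac12\varphi^2$ is continuously differentiable [24]. For $\alpha\ge0$, its partial derivatives $\psi_\alpha,\psi_\beta$ are both negative if $\beta<0$, both positive if $\alpha,\beta>0$, and both zero otherwise.

Let $(x,\lambda)$ be a constrained stationary point, and set
$$w:=b-Ax,\qquad \xi:=-L(x,\lambda),\qquad v:=G^\top\xi,\qquad \eta_j:=-\sum_{\nu\in N_j}\psi_\beta(\lambda_{j\nu},w_j).$$
Stationarity in $x$ means $JF(x)^\top\xi=A^\top\eta$, so $v=M(x)^\top\eta$. Stationarity in $\lambda$ means
$$v_{j\nu}\le\psi_\alpha(\lambda_{j\nu},w_j),\quad\text{with equality if }\lambda_{j\nu}>0.$$
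For each $j$, there are three cases.

(a) If $w_j<0$, then $\eta_j>0$, and $v_{j\nu}<0$ for all $\nu\in N_j$.

(b) If $w_j>0$ and $\lambda_{j\nu}>0$ for some $\nu$, then $\eta_j<0$, and $v_{j\nu}>0$ for this $\nu$.

(c) Otherwise, $\eta_j=0$, and the complementarity conditions of row $j$ hold.

A nonzero $\eta$ would therefore be reversed. By (A1), we have $\eta=0$. Hence only case (c) occurs, and $\xi=0$. ∎

**Proposition 3.1** *If $\hat M$ is a $P_0$ matrix, then $M$ is a max-$P_0$ matrix.*

**Proof** Let $\eta\ne0$ and $v=M^\top\eta$. For each $j$, choose $\nu(j)$ with $v_{j\nu(j)}=\bar v_j$. Let $u\in\mathbb R^m$ have the entry $\eta_j$ at position $(j,\nu(j))$ and zeros elsewhere. Then $\hat M^\top u=v$. Since $\hat M^\top$ is a $P_0$ matrix, some $j$ satisfies $\eta_j\ne0$ and $\eta_j\bar v_j\ge0$. ∎

**Example 3.1** Take two scalar players, $JF=I$ and $A=\begin{pmatrix}1&2\\2&1\end{pmatrix}$. The principal minor of $\hat M$ for the pairs $(1,1)$ and $(2,2)$ is $-3$, so $\hat M$ is not a $P_0$ matrix. However, $M$ is a max-$P_0$ matrix by Theorem 5.1 below.

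## 4 Contractibility Results for GNEPs

In this section, we show that under (A2) no merit function allows a weaker condition than (A1), if it has to work for all $(c,b)$. We begin with a deformation argument.

**Lemma 4.1** *Let $\Omega$ be nonempty, closed and convex. Let $\theta$ be locally Lipschitz near $\Omega$, and nonnegative with compact level sets on $\Omega$. Suppose that its zero set $C\subseteq\Omega$ is homeomorphic to a polytopal set and contains all stationary points. Then $C$ is contractible.*

**Proof** A global minimizer exists and is stationary, so $C\neq\emptyset$. By (T1), there is a retraction $r:U\to C$ of a neighborhood $U$. Write $\Omega_t$ for the level sets, and choose $0<2\delta<\tau$ with $\Omega_{2\delta}\subseteq U$ and $\operatorname{conv}C\subseteq\Omega_\tau$.

For each $z\in\Omega\setminus C$, some $y\in\Omega$ satisfies $\theta^\circ(z;y-z)<0$. The function $\theta^\circ$ is upper semicontinuous, and convex in the direction. A partition of unity therefore gives a continuous map $u$ on $\Omega\setminus C$ with $z+u(z)\in\Omega$ and $\theta^\circ(z;u(z))<0$. By compactness, there are $\alpha\in(0,1]$ and $\gamma>0$ such that
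$$\theta^\circ(z+tu(z);u(z))\le-\gamma\qquad\text{for }z\in\Omega,\ \delta\le\theta(z)\le\tau,\ 0\le t\le\alpha.$$
For these $z$ and $t$, the mean value theorem yields $\theta(z+tu(z))\le\theta(z)-\gamma t$.

Let $\chi:\mathbb R_+\to[0,1]$ be continuous, zero on $[0,\delta]$ and one on $[2\delta,\infty)$. Then $T(z):=z+\alpha\chi(\theta(z))u(z)$ extends to a continuous self-map of $\Omega_\tau$ that fixes $C$ pointwise. It never increases $\theta$, and it decreases $\theta$ by at least $\alpha\gamma$ outside $\Omega_{2\delta}$. Thus $T^p(\Omega_\tau)\subseteq U$ for some $p$. The map $r\circ T^p$ retracts the convex set $\operatorname{conv}C$ onto $C$, so $C$ is contractible. ∎

The converse holds if there is enough room.

**Lemma 4.2** *Let $C\subseteq\mathbb R^d$ be polytopal and contractible, with $d\ge5$ and $\dim C\le d-3$. Then $C$ is the zero set of a continuously differentiable function $\theta:\mathbb R^d\to\mathbb R_+$ that has compact level sets and no stationary point outside $C$.*

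**Proof** Write $C$ as a union of polytopes $C_i$, and set $g:=\prod_i\operatorname{dist}(\cdot,C_i)^2$. This function has zero set $C$, compact level sets and a locally Lipschitz gradient. Being semialgebraic, it has finitely many critical values [25]. Choose $\delta>0$ such that none lies in $(0,\delta]$, and let $U:=\{g<\delta\}$ and $\Sigma:=\{g=\delta/2\}$. The flow of $\nabla g/\|\nabla g\|^2$ gives a homeomorphism
$$U\setminus C\cong\Sigma\times(0,\delta), \tag{2}$$
whose second component is $g$.

By (2), we can deform $U$ into an arbitrarily small neighborhood of $C$. Such a neighborhood can be moved into $C$ within $U$, along the segments from $z$ to $r(z)$, where $r$ is a retraction from (T1). Since $C$ is contractible, so is $U$.

Since $\dim C\le d-3$, paths and discs in $U$ can be pushed off $C$ by general position. Hence $U\setminus C$ is connected and simply connected. By (2), the same holds for $\Sigma$, and for the complements in $U$ of the compact sets $\{g\le\delta'\}$, $0<\delta'<\delta$. Thus $U$ is simply connected at infinity.

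By (T4), there is a diffeomorphism $\Phi_0:\mathbb R^d\to U$. Choose a closed ball containing $\Phi_0^{-1}(C)$, and extend the restriction of $\Phi_0$ to this ball to a diffeomorphism $E$ of $\mathbb R^d$. Then $\Phi:=\Phi_0\circ E^{-1}$ is a diffeomorphism from $\mathbb R^d$ onto $U$ that fixes $C$ pointwise. The function $\theta:=\frac{g}{\delta-g}\circ\Phi$ has the required properties. ∎

**Proposition 4.1** *Let (A2) hold. Then $Z$ and $S$ are polytopal and homotopy equivalent, and $\frac12\|\Psi\|^2$ and $\frac12\|H\|^2$, with their sign constraints, are merit functions. Moreover, (FM) is equivalent to (FC).*

**Proof** Suppose that one of the two functions is bounded along a sequence that satisfies the sign constraints and whose norm tends to infinity. Divide the residuals by this norm, except for $\lambda\circ w$, which is divided by its square. A limit point of the normalized sequence gives a nonzero solution of (1) for $(c,b)=0$, contradicting (A2). So the level sets are compact, and so is $Z$.

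Fixing the rows that may carry positive multipliers writes $Z$ as a finite union of convex polyhedra. Thus $Z$ and $S$ are polytopal. The fibers of $Z\to S$ are polytopes, so (T2) applies.

Now (FM) implies (FC) by Lemma 4.1. For the converse, apply Lemma 4.2 to $S\times\{0\}\subseteq\mathbb R^{n+4}$. ∎

We come to the necessary and sufficient condition.

**Theorem 4.1** *Let $Q$ and $A$ satisfy (A2). Then the following are equivalent:*

(a) *$M=AQ^{-1}G$ is a max-$P_0$ matrix, i.e., (A1) holds;*

(b) *(FΨ) holds for all $(c,b)$;*

(c) *(FM) holds for all $(c,b)$;*

(d) *(FC) holds for all $(c,b)$.*

**Proof** Theorem 3.1 and Proposition 4.1 give (a) ⇒ (b) ⇒ (c) ⇒ (d). Assume (d), and define
$$\Gamma:=\{(\lambda,w)\in\mathbb R^m_+\times\mathbb R^k_+:\ w_j\lambda_{j\nu}=0\ \ \forall j,\ \nu\in N_j\},\qquad \pi(\lambda,w):=w-M\lambda .$$
Eliminating $x=-Q^{-1}G\lambda$ identifies the fiber of $\pi:\Gamma\to\mathbb R^k$ over $b$ with the set $Z$ for the data $(0,b)$. So all fibers are nonempty, compact and contractible. Since $\Gamma$ is a closed cone and $\pi^{-1}(0)=\{0\}$, the map $\pi$ is proper.

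Suppose that (a) fails. Choose a reversed vector $\eta$ with maximal support, and let $v=M^\top\eta$. If $\eta_j=0$, then $\bar v_j=0$. Otherwise, giving $\eta_j$ a small value of sign opposite to $\bar v_j$ would produce a reversed vector with larger support. With $J:=\{j:\eta_j<0\}$, we therefore have $\eta_j\ge0\ge\bar v_j$ for all $j\notin J$.

Let $Y\subseteq\Gamma$ be the preimage of the open half-space $\{b:\eta^\top b<0\}$. It is defined by
$$\sum_{j=1}^k\Big(\eta_jw_j-\sum_{\nu\in N_j}v_{j\nu}\lambda_{j\nu}\Big)<0. \tag{3}$$
The map from $Y$ onto the half-space is proper, hence closed. By (T3), $Y$ has the cohomology of a point. The summands in (3) with $j\notin J$ are nonnegative, so $J\ne\emptyset$.

Define $\rho:Y\to\mathbb R^J$ by $\rho_j:=w_j-\sum_\nu\lambda_{j\nu}$. By complementarity, $\rho_j=0$ forces $w_j$ and all $\lambda_{j\nu}$ to vanish. Hence (3) shows that $\rho$ maps into $\mathbb R^J\setminus\{0\}$.

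For $j\in J$, choose $\nu(j)$ with $v_{j\nu(j)}>0$. Given $t\in\mathbb R^J\setminus\{0\}$, set
$$w_j:=\max\{t_j,0\},\qquad\lambda_{j\nu(j)}:=\max\{-t_j,0\}\qquad(j\in J),$$
and let all other entries be zero. This point lies in $\Gamma$, satisfies (3), and is mapped to $t$. Thus $\rho$ has a continuous right inverse, and the nonzero reduced cohomology of $\mathbb R^J\setminus\{0\}$ injects into that of $Y$. This is a contradiction. ∎

In (c), the merit function may be chosen separately for each $(c,b)$. So if (A2) holds and (A1) fails, there is a single game in the family on which every merit function fails.

## 5 GNEPs with Resource and Box Constraints

We now turn to games satisfying (A3). All positive results of this section rest on one sign argument.

**Lemma 5.1** *Let every row of $A$ be a bound or a resource constraint, and let (A4) hold. Let $D$ be a nonnegative diagonal matrix, $\eta\in\mathbb R^k$, $\xi:=DA^\top\eta$ and $v:=G^\top\xi$. Suppose that for all $j$*
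$$\eta_j>0\ \Rightarrow\ \bar v_j\le0,\qquad\qquad\eta_j<0\ \Rightarrow\ \bar v_j>0. \tag{4}$$
*Then $\xi=0$ and $\eta\ge0$.*

**Proof** Let $R$ be the set of resource constraints. If row $j$ is a bound on $x_i$, then (4) gives $\eta_ja_{ji}\xi_i\le0$. Therefore
$$\xi_i\sum_{j\in R}\eta_ja_{ji}\ \ge\ \xi_i(A^\top\eta)_i\ >\ 0\qquad\text{whenever }\xi_i\ne0. \tag{5}$$
Let $T$ be the set of players $\mu$ such that $\eta_j<0<v_{j\mu}$ for some $j\in R$.

Consider any player $\nu$ with $\xi^\nu\ne0$. Summing (5) over the variables of this player gives
$$\sum_{j\in R:\ \nu\in N_j}\eta_jv_{j\nu}>0 .$$
The terms with $\eta_j\ge0$ are nonpositive. Hence some $j'\in R$ has $\eta_{j'}<0$ and $v_{j'\nu}<0$. By (4), another player $\mu\ne\nu$ has $v_{j'\mu}>0$, so $T\setminus\{\nu\}\ne\emptyset$.

Suppose that $\xi\neq0$. Then $T\ne\emptyset$. Every $\mu\in T$ has $\xi^\mu\ne0$, so the previous paragraph also gives $|T|\ge2$.

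Let $\mu\in T$. We have found $j,j'\in R$ with $\eta_j,\eta_{j'}<0$ and $v_{j\mu}>0>v_{j'\mu}$. Since these rows are nonnegative, $\xi^\mu$ has a positive entry $\xi_i$ and also a negative entry. So $n_\mu\ge2$. By (5), some $j''\in R$ has $\eta_{j''}>0$ and $a_{j''i}>0$. The rows $j,j',j''$ are distinct, so $\mu$ is large.

Thus there are two large players, contradicting (A4). Hence $\xi=0$. Then $v=0$, and (4) gives $\eta\ge0$. ∎

**Theorem 5.1** *Let (A3) and (A4) hold.*

(a) *Assumption (A1) holds, and hence (FΨ) is true.*

(b) *If $Ax\le b$ is feasible, then (FH) is true.*

(c) *If $Ax\le b$ is feasible and $F$ is affine, then (FC) and (FM) are true.*

**Proof** (a) A reversed vector satisfies (4) with $D=JF(x)^{-1}$ and has $v\ne0$. This contradicts Lemma 5.1. Now apply Theorem 3.1.

(b) Let $(x,\lambda,w)$ be a constrained stationary point, and set
$$h:=Ax-b,\qquad\xi:=-L(x,\lambda),\qquad v:=G^\top\xi,\qquad\eta_j:=\sum_{\nu\in N_j}(h_j+w_{j\nu}).$$
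Stationarity means $\xi=JF(x)^{-1}A^\top\eta$ and
$$\begin{aligned}v_{j\nu}&\le w_{j\nu}^2\lambda_{j\nu},&&\text{with equality if }\lambda_{j\nu}>0,\\ h_j+w_{j\nu}&\ge-w_{j\nu}\lambda_{j\nu}^2,&&\text{with equality if }w_{j\nu}>0.\end{aligned}$$
If $h_j\ge0$, then all $w_{j\nu}$ vanish, so $\eta_j=|N_j|h_j$ and $\bar v_j\le0$. If $h_j<0$, then all $w_{j\nu}$ are positive, and $\eta_j=-\sum_\nu w_{j\nu}\lambda_{j\nu}^2\le0$. In the latter case, $\eta_j<0$ implies that some $\lambda_{j\nu}$ is positive, and then $v_{j\nu}>0$.

Thus (4) holds. Lemma 5.1 gives $\xi=0$ and $\eta\ge0$, and so $A^\top\eta=0$. For a feasible point $\tilde x$, we get
$$0=\eta^\top A(x-\tilde x)\ \ge\ \eta^\top h=\sum_{j:\,h_j>0}|N_j|h_j^2 .$$
Hence $h\le0$ and $\eta=0$. The two cases above now give $H(x,\lambda,w)=0$.

(c) Let $F(x)=Qx+c$. The set $Z$ may be unbounded, so we eliminate the lower bounds and truncate the remaining multipliers.

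Let $l_i\in[-\infty,\infty)$ be the largest lower bound imposed on $x_i$. For the rest of the proof, $A,b,G,m$ refer only to the rows that are not lower bounds, so $A\ge0$. If there are no such rows, $S$ is a point. Set
$$y(\lambda):=-Q^{-1}(c+G\lambda),\qquad x(\lambda):=\max\{l,y(\lambda)\},\qquad w(\lambda):=b-Ax(\lambda).$$
The equilibria are the points $x(\lambda)$ with $0\le\lambda_{j\nu}\perp w_j(\lambda)\ge0$ for all $j,\nu$.

Call $(j,\nu)$ *bounded* if $l_i$ is finite on the support of $g_{j\nu}$. Both $y(\lambda)$ and $x(\lambda)$ are nonincreasing in $\lambda$. Hence there is $\kappa>0$ such that $\lambda\ge0$ and $\lambda_{j\nu}\ge\kappa$ imply
$$\begin{cases}y_i(\lambda)<l_i\ \text{ on the support of }g_{j\nu},&\text{if }(j,\nu)\text{ is bounded},\\ w_j(\lambda)>0,&\text{otherwise.}\end{cases} \tag{6}$$
With $t_+:=\max\{t,0\}$, consider on $\Omega:=[0,\kappa]^m$ the function
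$$\theta(\lambda):=\frac12\sum_j\Big[(-w_j(\lambda))_+^2+(w_j(\lambda))_+^2\sum_{\nu\in N_j}\lambda_{j\nu}^2\Big].$$
Its zero set $C$ is polytopal. By (6), a multiplier of an equilibrium can exceed $\kappa$ only at bounded pairs, and lowering these entries to $\kappa$ does not change $x(\lambda)$. So the piecewise affine map $x(\cdot)$ takes $C$ onto $S$. Its fibers are polytopes. Thus $S$ is polytopal and, by (T2), homotopy equivalent to $C$.

Let $\lambda$ be stationary for $\theta$ on $\Omega$. By the minimax theorem, some Clarke subgradient $\zeta$ satisfies $\zeta_{j\nu}\ge0$ if $\lambda_{j\nu}<\kappa$, and $\zeta_{j\nu}\le0$ if $\lambda_{j\nu}>0$. The chain rule [15] gives
$$\zeta_{j\nu}=(w_j)_+^2\lambda_{j\nu}-v_{j\nu},\qquad v=G^\top DA^\top\eta,\qquad\eta_j=(-w_j)_+-(w_j)_+\sum_\nu\lambda_{j\nu}^2 .$$
Here $D$ is a nonnegative diagonal matrix with $D_{ii}=0$ if $y_i<l_i$, and $D_{ii}=1/Q_{ii}$ if $y_i>l_i$.

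If $\eta_j<0$, then $w_j>0$ and some $\lambda_{j\nu}$ is positive, so $v_{j\nu}>0$. If $\eta_j>0$, then $w_j<0$, so $v_{j\nu}\le0$ whenever $\lambda_{j\nu}<\kappa$. If instead $\lambda_{j\nu}=\kappa$, then (6) shows that the pair is bounded and $Dg_{j\nu}=0$, so $v_{j\nu}=0$. Thus (4) holds, and Lemma 5.1 gives $DA^\top\eta=0$ and $\eta\ge0$.

Suppose that $\eta_j>0$. On the support of $a_j$, we then have $(A^\top\eta)_i>0$, hence $D_{ii}=0$ and $x_i(\lambda)=l_i$. For a feasible $\tilde x$, this gives $a_j^\top x(\lambda)\le a_j^\top\tilde x\le b_j$, contradicting $w_j<0$. So $\eta=0$, which means $\theta(\lambda)=0$.

By Lemma 4.1, $C$ is contractible, and so is $S$. Lemma 4.2, applied to $S\times\{0\}\subseteq\mathbb R^{n+4}$, gives (FM). ∎

Theorem 5.1 covers scalar players with any number of resources, and players of any dimension with two resources. It also covers networks of any size in which each player uses at most two resources.

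**Remark 5.1** Part (b) is not covered by results that require $\hat M$ to be positive semidefinite, such as [5, Theorem 5.1]. If every variable has a bound, that requirement rules out shared constraints altogether. To see this, let $\nu\in N_j$ with $|N_j|\ge2$. Choose $u$ with $u_{j\nu}=1$, and with further entries only at bounds, such that $Gu=0$. Then $\hat Mu=0$, and positive semidefiniteness would give $\hat M^\top u=0$. Since $G$ has rank $n$, this means $0=\hat A^\top u=a_j-g_{j\nu}$, which is false.

The next example has exactly two large players, each with exactly two variables and three resource constraints. It shows that none of the numbers in (A4) can be relaxed.

**Example 5.1** Let $e=(1,1)^\top$. Two players minimize $\frac12\|x^\nu-e\|^2$ over $x^\nu\in\mathbb R^2$, subject to
$$x^1_1+4x^2_2\le b_1,\qquad 4x^1_2+x^2_1\le b_2,\qquad x^1_1+x^1_2+x^2_1+x^2_2\le b_3 .$$
With $s:=e-x^1$ and $t:=e-x^2$, the equation $L=0$ reads
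$$s=(\lambda_{11}+\lambda_{31},\ 4\lambda_{21}+\lambda_{31}),\qquad t=(\lambda_{22}+\lambda_{32},\ 4\lambda_{12}+\lambda_{32}). \tag{7}$$
For $b=(4,4,3)$, the constraints become
$$s_1+4t_2\ge1,\qquad4s_2+t_1\ge1,\qquad s_1+s_2+t_1+t_2\ge1 .$$
If all multipliers outside row 1 vanish, constraint 2 is violated, and vice versa. By (7), $S$ is therefore the union of four polytopes. They consist of the feasible points with $s,t\ge0$ that satisfy, respectively,

- $S_{12}$: constraints 1 and 2 are active;
- $S_{13}$: constraints 1 and 3 are active, $s_1\ge s_2$ and $t_1\le t_2$;
- $S_{3}$: constraint 3 is active, $s_1=s_2$ and $t_1=t_2$;
- $S_{23}$: constraints 2 and 3 are active, $s_1\le s_2$ and $t_1\ge t_2$.

Equilibria with positive multipliers in all three rows lie in $S_{12}$. In the coordinates $(s_1,s_2,t_1,t_2)$, we have
$$\tfrac1{30}(18,7,2,3)\in S_{12}\cap S_{13},\qquad\tfrac16(2,2,1,1)\in S_{13}\cap S_3 .$$
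Exchanging $s$ and $t$ gives points of $S_{12}\cap S_{23}$ and $S_{23}\cap S_3$.

A point of $S_{12}\cap S_3$ or of $S_{13}\cap S_{23}$ would have $s_1=s_2$, $t_1=t_2$ and three active constraints. The first two constraints then force all entries to be $\frac15$, which violates the third. So these two intersections are empty, and the nerve is a cycle of length four.

By (T1), $S$ is homotopy equivalent to a circle. Since (A2) holds, Proposition 4.1 shows that *every merit function for this game has a nonoptimal stationary point*. In particular, (FΨ) and (FH) fail. In agreement with Theorem 4.1, the vector $\eta=(-1,-1,2)$ is reversed.

The same constraints also force nonoptimal local minimizers. Take $p$ independent copies of the game, and give all copies of $x^\nu$ to player $\nu$. Let $b^*\in\mathbb R^{3p}$ equal $(4,4,2)$ in every copy.

**Proposition 5.1** *For this game, let $\theta_b(z)\ge0$ be jointly continuous in $b$ and in $z\in\Omega$, where $\Omega$ is a fixed closed set. Suppose that the zero set of $\theta_b$ is $S$ for all $b$, or $Z$ for all $b$, possibly with the slack variables appended. Let $b$ be sufficiently close to $b^*$, with $b_3<b_1+b_2-6$ in every copy. Then $\theta_b$ has at least $2^p-1$ nonoptimal local minimizers on $\Omega$.*

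**Proof** Consider one copy and the open set $O:=\{s_1>s_2,\ t_1>t_2\}$. By (7), an equilibrium in $O$ has $\lambda_{11},\lambda_{22}>0$. So constraints 1 and 2 are active, and constraint 3 becomes
$$3(s_2+t_2)\le6+b_3-b_1-b_2 .$$
Since $s,t\ge0$, there is no equilibrium in $O$ if $b_3<b_1+b_2-6$. For $b=(4,4,2)$, the only one in $O$ is $(1,0,1,0)$, and $\frac12(1,1,1,1)$ is an equilibrium outside $O$.

The zero set of $\theta_{b^*}$ thus splits into $2^p$ disjoint nonempty compact sets $C_I$, where $I$ is the set of copies lying in $O$. Choose $\varepsilon>0$ such that the closed $\varepsilon$-neighborhoods $U_I\subseteq\Omega$ of these sets are disjoint, and such that on $U_I$ the copies in $I$ stay in $O$.

On the compact set $\{z\in\Omega:\operatorname{dist}(z,C_I)=\varepsilon\}$, the function $\theta_{b^*}$ is positive. For $b$ close to $b^*$, a minimizer of $\theta_b$ over $U_I$ therefore has distance less than $\varepsilon$ from $C_I$. It is a local minimizer on $\Omega$. If $I\ne\emptyset$, it is nonoptimal by the first paragraph. ∎

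## 6 Two-Player GNEPs

Let $\mathcal G$ be the class of two-player games with costs $f_\nu=\frac12\|x^\nu\|^2$, rational $b$, and a rational matrix $A$ all of whose entries are positive. These games satisfy (A2) and (A3). We show that their equilibrium sets can be as complicated as any finite complex.

**Theorem 6.1** *From a nonempty finite simplicial complex $\Delta$, given by its list of faces, one can compute in polynomial time a game in $\mathcal G$ whose equilibrium set $S$ is homotopy equivalent to $\Delta$. Moreover, $n\ge8$ and $\dim S\le n/2$.*

**Proof** Choose the smallest integer $q\ge2$ such that $d:=q^2-1$ is at least the number of vertices. Label the vertices by elements of $\{1,\dots,d\}$. By radial projection, $\Delta$ is homeomorphic to
$$K:=\{z\in[0,1]^d:\ \operatorname{supp}z\in\Delta,\ \max_iz_i=1\}.$$
This is a union of at most $d|\Delta|$ faces of the cube, and it contains a unit vector. After a reflection $z_i\mapsto1-z_i$, we may assume that $0\in K$.

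Each of these faces is given by equations $z_i=0$ for $i\in I_0$ and $z_i=1$ for $i\in I_1$. Taking the minimum over the faces, define on $\mathbb R^d$
$$\rho(z):=\frac1{2d}\min_{(I_0,I_1)}\Big(\sum_{i\in I_0}z_i+\sum_{i\in I_1}(1-z_i)\Big).$$
This function is concave, and it is $\frac12$-Lipschitz for the maximum norm. On the cube, it is nonnegative and vanishes exactly on $K$. Let $\Pi$ be the Euclidean projection onto the cube, and set
$$\delta(z):=\|z-\Pi(z)\|_\infty=\max_i\max\{0,-z_i,z_i-1\},$$
$$P(s,t):=\max\big\{\|s-t\|_\infty-\rho(s)-\rho(t),\ \ 2\delta(s)+2\delta(t)\big\}.$$
The function $P$ is symmetric and nonnegative. It is the maximum of polynomially many rational affine functions $\alpha_j^\top s+\beta_j^\top t+\gamma_j$ with $\|\alpha_j\|,\|\beta_j\|\le2$.

Let $\varepsilon:=1/(3q)$ and $r:=2d/\varepsilon$. Player 1 chooses $(\sigma,s)\in\mathbb R\times\mathbb R^d$, and player 2 chooses $(\tau,t)\in\mathbb R\times\mathbb R^d$. Each minimizes half the squared norm of the chosen vector, subject to
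$$\sigma+\tau\ \ge\ 2r+\varepsilon P(s,t). \tag{8}$$

*Step 1: after a change of coordinates, the game belongs to $\mathcal G$.* Let $T$ be the Householder reflection that maps $(1,0,\dots,0)$ to the unit vector $\frac1q(1,\dots,1)\in\mathbb R^{d+1}$. It is rational and orthogonal. In the variables $x^1:=-T(\sigma,s)$ and $x^2:=-T(\tau,t)$, the costs are unchanged, and (8) becomes
$$\big(T(1,-\varepsilon\alpha_j)\big)^\top x^1+\big(T(1,-\varepsilon\beta_j)\big)^\top x^2\le-2r-\varepsilon\gamma_j\qquad\forall j.$$
Every coefficient is at least $1/q-2\varepsilon>0$. We continue in the original coordinates.

*Step 2: every equilibrium has $s=t\in K$ and $\sigma+\tau=2r$.* By symmetry, let $\|t\|\ge\|s\|$, and set $z:=\Pi(s)$. Since $\rho(z)\ge0$ and $\rho(s)\ge-\frac12\delta(s)$, we have
$$P(s,z)=2\delta(s)\le P(s,t).$$
So $(\tau,z)$ is feasible for player 2, and $\|z\|\le\|s\|\le\|t\|$. Best responses are unique, hence $t=z$ and $\|z\|=\|s\|$. The projection $\Pi$ strictly shortens every vector outside the cube. Therefore $s=t=z$ lies in the cube, and $P(z,z)=0$.

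Suppose that $\rho(z)>0$. Then $z\ne0$, and $P(z,\kappa z)=0$ for $\kappa<1$ close to $1$. Player 2 would gain by switching to $(\tau,\kappa z)$. So $z\in K$. Finally, if (8) were inactive, both players would choose zero, which is infeasible. Hence $\sigma+\tau=2r$.

*Step 3: $S$ retracts onto a copy of $K$.* Fix $z\in K$, and let $V_z$ be the subdifferential of $P(\cdot,z)$ at $z$. We have $P(z,z)=0$ and
$$P(s,z)\ge\|s-z\|_\infty-\rho(s)\ge\tfrac12\|s-z\|_\infty .$$
So the convex set $V_z$ contains all vectors with $\ell_1$-norm at most $\frac12$. Define
$$I_z:=\{\sigma\ge0:\ -z\in\sigma\varepsilon V_z\}.$$
Since $V_z$ is convex and contains $0$, the set $I_z$ is an interval. Since $\|z\|_1\le d$, it contains $r$.

Let $\sigma+\tau=2r$. Each player's problem is convex and has a Slater point. In the optimality conditions of player 1 at $(\sigma,z)$, the multiplier of (8) must equal $\sigma$, and the conditions reduce to $\sigma\in I_z$. The same holds for player 2. Together with Step 2, we obtain
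$$S=\big\{((\sigma,z),(\tau,z)):\ z\in K,\ \ \sigma,\tau\in I_z,\ \ \sigma+\tau=2r\big\}.$$
Moving $(\sigma,\tau)$ linearly to $(r,r)$ is a deformation retraction of $S$ onto a copy of $K$. Moreover, $\dim S\le d+1=n/2$ and $n=2q^2\ge8$. ∎

By Theorem 4.1, the sign condition (A1) decides whether (FM) holds for all $(c,b)$. For one given game, no computable condition can do this.

**Theorem 6.2** *No algorithm decides whether a given game in $\mathcal G$ satisfies (FM), or whether it satisfies (FC). This remains true if (FM) is restricted to continuously differentiable merit functions on $\Omega=\mathbb R^n$ with zero set $S$.*

**Proof** Consider the game that Theorem 6.1 assigns to $\Delta$. If $\Delta$ is not contractible, (FC) fails, and so does (FM) by Proposition 4.1. If $\Delta$ is contractible, (FC) holds. Since $n\ge8$ and $\dim S\le n-4$, Lemma 4.2 then gives a merit function of the restricted kind without nonoptimal stationary points. Each of the algorithms in question would thus contradict (T5). ∎

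**Corollary 6.1** *Suppose that an algorithm assigns to each game in $\mathcal G$ a finite list of semialgebraic merit functions, with functions and domains described by formulas with rational coefficients. Then there is a game in $\mathcal G$ for which every listed function has a nonoptimal stationary point, although some continuously differentiable merit function on $\mathbb R^n$ has none.*

**Proof** For a semialgebraic function and domain, the existence of a nonoptimal stationary point is a first-order sentence over the reals. By Tarski's theorem [26], it is decidable. If the assertion were false, a complex $\Delta$ would be contractible exactly when some function listed for its game has no such point. This would contradict (T5). ∎

The corollary applies, in particular, to the list consisting of $\frac12\|\Psi\|^2$ and $\frac12\|H\|^2$.

## 7 Conclusions

For shared linear constraints, the $P_0$ property is not the boundary for constrained stationarity results. Under (A2), and for all data $(c,b)$, the boundary is the max-$P_0$ property. It is attained by the sign-constrained Fischer–Burmeister reformulation, and it coincides with contractibility of all equilibrium sets.

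For feasible games satisfying (A3), both KKT reformulations of [5] have no nonoptimal constrained stationary points if at most one player is large. Two large players suffice to defeat every merit function, to realize every finite homotopy type, and to make the existence of a suitable merit function undecidable.

Two questions remain open. Our necessity result needs (A2), and we do not have an exact criterion in the presence of two-sided bounds. Also, the number of constraints in Theorem 6.1 grows with the complex, and we do not know whether universality holds for a fixed number of resources with many players and bounds.
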